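# The Sharp Form of Gerencsér's Inequality and Optimal Confidence Bounds for Classical Spectrum Estimators with $L$-mixing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample guarantees for the Bartlett and Welch estimators on $L$-mixing data rest on a moment inequality of Gerencsér. Zheng and Lamperski used it to bound the deviation from $k$ segments, at confidence $1-e^{-q}$, by a multiple of $q^r/\sqrt k$, with $r=5/2$ in both of their examples. We determine how far these bounds can be improved. We prove a dimension-free tail bound for weighted sums that uses the mixing statistics $M_u$ and $\Gamma_u$ of all orders $4\le u\le q$. For every growth profile satisfying a doubling condition and every $q\ge100$, we construct a stationary process that attains it up to a constant. When $M_u\le u^a$, $\Gamma_u\le u^b$, $0\le a\le b$, and the segment overlap is bounded, the batch estimators deviate by at most a multiple of $\sqrt{q/k}+\psi(q)/k$. Here $\psi(q)=q^{\max\{1,a+b\}}$, except that $\psi(q)=q\ln q$ at $(a,b)=(0,1)$, the exponents of the Markov chain example. In the worst case over the process and the segment length, this order is exact for all $k\ge 1$ and $q\ge100$.

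## I. Introduction

The Bartlett and Welch methods estimate a power spectral density by averaging periodograms over $k$ data segments. A finite-sample guarantee for them must say how the error depends on $k$ and on the failure probability $\nu$. Throughout, $q=\ln(1/\nu)$.

Lamperski [3] gave such guarantees for Gaussian data and linearly filtered sub-Gaussian noise. Zheng and Lamperski [1], [2] treated the $L$-mixing processes of Gerencsér [4], which include many nonlinear models. Their latest bounds [1], also presented in [5], allow an unknown mean and have the form $q^r/\sqrt k$. They ask for tighter ones. Their main tool is a vector version of Gerencsér's inequality, which bounds the $q$th moment of a weighted sum by the mixing statistics of the same order $q$.

Related bounds also work with one moment order at a time; see [6] for Banach spaces and [7] for functional dependence measures. Under geometrically decaying functional dependence with moments growing like $u^a$, the bound of [8] for Welch's method has the factor $q^{1+2a}$. The Bernstein inequalities of [9] require a stretched-exponential mixing rate, while $L$-mixing only requires summability. For i.i.d. sums, Latała [10] expressed the exact order of the $q$th moment through all lower moments of a summand. We know of no counterpart for $L$-mixing processes.

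Our first contribution is a worst-case counterpart. The best variance proxy at confidence $1-e^{-q}$ has the order of
$$
\sup_{4\le p\le q}\ M_p\int_p^\infty \frac{\Gamma_{\min\{u,q\}}}{u^2}\,du .
$$
The upper bound holds for every zero-mean $L$-mixing process. The lower bound holds for every class defined by doubling bounds on $M_u$ and $\Gamma_u$. Together they characterize which of these classes have sub-Gaussian sums.

Our second contribution is the exact worst-case deviation of the batch estimators when the statistics grow polynomially and the overlap is bounded. In the two examples of [1], the factor $q^{5/2}$ falls to $q$ and to $q\ln q$, and it multiplies only $1/k$. The logarithm cannot be removed.

The upper bounds use a change of measure and the chain rule for entropy, in the spirit of Marton [11]. They also telescope finite-memory approximations, as in [12]. The new step is to choose the memory lengths according to where the changed measure spends its entropy, and then to sum by a Vitali-type covering argument. The lower bounds use rare long runs. Adamczak [13] used long excursions to exhibit a different logarithmic loss for Markov chains.

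Section II gives the setting and Section III the results. Section IV proves the inequalities for sums, and Section V constructs the extremal processes. Section VI treats the spectrum estimators. Section VII gives a single process with the logarithmic loss, and Section VIII concludes.

## II. Problem Setup

### A. Notation

Processes take values in a finite-dimensional inner product space with norm $\|\cdot\|$. Matrices carry the Frobenius norm. In a complex space, $\langle\cdot,\cdot\rangle$ denotes the real part of the inner product. We write $\|x\|_{L_u}=(\mathbb E\|x\|^u)^{1/u}$, and $\wedge,\vee$ for minimum and maximum. The positive constants $c,C$ may change from line to line and never depend on the dimension.

### B. Problem and Algorithms

Let $y_t\in\mathbb R^n$ be stationary with mean $\mu$. Fix a frequency $s$, a segment length $M$, a step $K\le M$, and weights $w_0(s),\dots,w_{M-1}(s)$ with $\sum_l|w_l(s)|^2=1$. Bartlett's method has $K=M$ and $w_l(s)=M^{-1/2}e^{-2\pi\mathrm i ls}$. Welch's method allows a taper and overlap. Set
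$$
\tilde y_i=\sum_{l=0}^{M-1}w_l(s)(y_{iK+l}-\mu),\qquad h(s)=\sum_{l=0}^{M-1}w_l(s),\qquad \bar\Phi(s)=\mathbb E[\tilde y_i\tilde y_i^\star].
$$
Let $\hat\mu_i$ be the average of the sample means of the first $i$ segments, with $\hat\mu_0=0$. The three estimators of [1] can be written as
$$
\hat\Phi_k(s)=\frac1k\sum_{i=0}^{k-1}(\tilde y_i-e_i)(\tilde y_i-e_i)^\star, \tag{1}
$$
with the following choices of $e_i$.

- *Known mean:* $e_i=0$.
- *Batch algorithm:* $e_i=h(s)(\hat\mu_k-\mu)$.
- *Online algorithm:* $e_i=h(s)(\hat\mu_i-\mu)$.

As in the main theorems of [1], we study the deviation $\hat\Phi_k(s)-\bar\Phi(s)$.

### C. Background on $L$-mixing Processes

Let $(\mathcal F_t)_{t\ge0}$ be increasing and $(\mathcal F_t^+)_{t\ge0}$ decreasing $\sigma$-algebras, with $\mathcal F_t$ independent of $\mathcal F_t^+$. For a process $y$ adapted to $(\mathcal F_t)$, define
$$
M_u(y)=\sup_t\|y_t\|_{L_u},\quad
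\gamma_u(\tau,y)=\sup_{t\ge\tau}\big\|y_t-\mathbb E[y_t|\mathcal F^+_{t-\tau}]\big\|_{L_u},\quad
\Gamma_u(y)=\sum_{\tau\ge0}\gamma_u(\tau,y).
$$
The process is *$L$-mixing* if $M_u$ and $\Gamma_u$ are finite for all $u\ge1$. Our $\Gamma_u$ is written $\Gamma_{d,u}$ in [1]. For $t<0$ we take $\mathcal F_t$ trivial and $\mathcal F_t^+$ equal to the whole $\sigma$-algebra. This preserves independence and monotonicity, and the approximation error then vanishes when $\tau>t$.

Gerencsér's inequality [4], in the form of [1, Corollary 2], states that for zero-mean $y$, finitely many complex weights $w_t$, and $u\ge2$,
$$
\Big\|\sum_t w_ty_t\Big\|_{L_u}^2\le 8(u-1)M_u(y)\Gamma_u(y)\|w\|_2^2. \tag{2}
$$

We use two elementary facts. First, if $x$ is $\mathcal A$-measurable, then
$$
\|y_t-\mathbb E[y_t|\mathcal A]\|_{L_u}\le2\|y_t-x\|_{L_u}. \tag{3}
$$
Hence $\bar\gamma_u(\tau)=\sup_{\tau'\ge\tau}\gamma_u(\tau')$, which is nonincreasing in $\tau$, is at most $2\gamma_u(\tau)$. We set $\bar\gamma_u(\infty)=0$. Also by (3), applying a Lipschitz map multiplies $\gamma_u$ by at most twice the Lipschitz constant. Second, for nondecreasing $f\ge0$,
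$$
\sup_{p\le u\le q}\frac{f(u)}u\le\int_p^\infty\frac{f(u\wedge q)}{u^2}\,du. \tag{4}
$$

### D. Growth Profiles and Comparison with [1]

A *profile* is a pair $(m,g)$ of positive nondecreasing functions on $[4,\infty)$. An $L$-mixing process *has this profile* if $M_u(y)\le m(u)$ and $\Gamma_u(y)\le g(u)$ for all $u\ge4$.

The profile is *$D$-regular* if $m\le g$, $m(2u)\le Dm(u)$ and $g(2u)\le Dg(u)$. The condition $m\le g$ costs nothing for zero-mean processes, since $M_u=\gamma_u(0)\le\Gamma_u$.

For $4\le p\le q$, define
$$
T_q(p)=\int_p^\infty\frac{g(u\wedge q)}{u^2}\,du,\qquad V_q=\sup_{4\le p\le q}m(p)T_q(p).
$$
Then $T_q(p)\ge g(p)/p$, and
$$
m(q)g(q)/q\le V_q\le m(q)g(q)/4. \tag{5}
$$

Consider the polynomial profile $(u^a,u^b)$ with $0\le a\le b$. Here $T_q(p)$ has order $p^{b-1}$ if $b<1$, equals $1+\ln(q/p)$ if $b=1$, and has order $q^{b-1}$ if $b>1$. Thus, up to factors depending on $a,b$, the product $qV_q$ equals
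$$
\psi(q)=\begin{cases}q\ln q,&(a,b)=(0,1),\\ q^{\max\{1,a+b\}},&\text{otherwise.}\end{cases} \tag{6}
$$

For this profile, [1, Theorem 3] gives the bound $Cq^r/\sqrt k$ with an exponent $r\ge a+b+3/2$. After rescaling the data, the filtered sub-Gaussian noise of [1] has $(a,b)=(1/2,1/2)$, and its Doeblin Markov chain has $(a,b)=(0,1)$. Both give $r=5/2$.

## III. Main Results

### A. Weighted Sums

**Theorem 1.** *There is an absolute constant $C$ with the following property. If $y$ is a zero-mean $L$-mixing process with profile $(m,g)$, then for all finitely supported complex weights and all $q\ge4$,*
$$
\mathbb P\Big(\Big\|\sum_tw_ty_t\Big\|>C\|w\|_2\sqrt{qV_q}\Big)\le e^{-q}.
$$

By (5), this is never weaker in order than the tail bound implied by (2). It can be stronger by a factor $\sqrt q$. The next theorem shows that no further gain is possible.

**Theorem 2.** *Let $(m,g)$ be $D$-regular and $q\ge100$. There are an even integer $M$ and a scalar, zero-mean, strictly stationary $L$-mixing process with profile $(m,g)$ such that*
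$$
\mathbb P\Big(\frac1{\sqrt M}\sum_{t=0}^{M-1}(-1)^ty_t\ge c\sqrt{qV_q}\Big)\ge4e^{-q},
$$
*where $c$ depends only on $D$. Each $y_t$ is a function of the latest $M$ terms of an i.i.d. sequence.*

Letting $q\to\infty$ in $V_q$, by monotone convergence, gives the following criterion.

**Corollary 1.** *Let $(m,g)$ be $D$-regular. The sums $\sum_t w_ty_t$ with $\|w\|_2=1$ have uniformly sub-Gaussian tails, over all zero-mean processes with this profile, if and only if*
$$
\sup_{p\ge4}\ m(p)\int_p^\infty\frac{g(u)}{u^2}\,du<\infty .
$$

This condition has the shape of Muckenhoupt's criterion for weighted Hardy inequalities [14].

### B. Spectrum Estimators

**Theorem 3.** *Let $y$ be stationary and $L$-mixing with profile $(u^a,u^b)$, where $0\le a\le b$. Let $M/K\le\rho$ for an integer $\rho$, and let $k\ge1$ and $q\ge4$. With probability at least $1-e^{-q}$, the known-mean and batch estimators satisfy*
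$$
\|\hat\Phi_k(s)-\bar\Phi(s)\|\le C\Big(\sqrt{\frac qk}+\frac{\psi(q)}k\Big). \tag{7}
$$
*With probability at least $1-e^{-q}$, the online estimator satisfies*
$$
\|\hat\Phi_k(s)-\bar\Phi(s)\|\le C\frac{\psi(q)}{\sqrt k}+\frac{2M\|\mu\|^2}k. \tag{8}
$$
*The constant $C$ depends only on $a,b,\rho$.*

**Theorem 4.** *Let $0\le a\le b$, $k\ge1$ and $q\ge100$. There are a scalar, zero-mean, strictly stationary $L$-mixing process with profile $(u^a,u^b)$ and a segment length $M$ for which all three Bartlett estimators satisfy*
$$
\mathbb P\Big(\hat\Phi_k(\tfrac12)-\bar\Phi(\tfrac12)\ge c\Big(\sqrt{\frac qk}+\frac{\psi(q)}k\Big)\Big)>e^{-q}.
$$
*The constant $c$ depends only on $a,b$.*

*Remark 1.* Taking $k=2$ in Theorem 4 shows that $\psi(q)$ is, in order, the smallest function that can replace $q^r$ in [1, Theorem 3]. This holds for each of the three algorithms. For the batch algorithm the comparison is as follows.

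| $(a,b)$ | Example | Bound from [1] | Exact worst-case order |
|---|---|---|---|
| $(0,0)$ | bounded i.i.d. data | $q^{3/2}/\sqrt k$ | $\sqrt{q/k}+q/k$ |
| $(1/2,1/2)$ | filtered sub-Gaussian noise | $q^{5/2}/\sqrt k$ | $\sqrt{q/k}+q/k$ |
| $(0,1)$ | Doeblin chain | $q^{5/2}/\sqrt k$ | $\sqrt{q/k}+(q\ln q)/k$ |

*Remark 2.* The last column concerns all processes with the given profile. In the second row it extends the Hanson–Wright behavior known for linear processes [3] to nonlinear ones. In the third row, bounded sums along an actual Doeblin chain obey a Hoeffding inequality [15]. Corollary 1 shows that the bounds on $M_u$ and $\Gamma_u$ used for such chains do not by themselves imply sub-Gaussian sums.

## IV. Refinements of Classical $L$-mixing Results

All constants in this section are absolute. Fix $q\ge4$. A *tilt* is a random variable $Z$ with $0\le Z\le e^q$ and $\mathbb EZ=1$. For $X\ge0$,
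$$
\mathbb E[ZX]\le B\ \text{ for every tilt}\quad\Longrightarrow\quad\mathbb P(X>B)\le e^{-q}. \tag{9}
$$
Indeed, if the conclusion failed, the normalized indicator of $\{X>B\}$ would be a tilt violating the hypothesis.

Given a tilt, put $Z_t=\mathbb E[Z|\mathcal F_t]$ and $H_t=\mathbb E[Z_t\ln Z_t]$. Then $H_t$ is nondecreasing, vanishes for $t<0$, and is at most $q$. For nondecreasing $f\ge0$ and $0\le v\le q$, define
$$
N_v(f)=\sqrt{v\wedge1}\,f(4)+v\sup_{v\vee4\le u\le q}\frac{f(u)}u .
$$
Note that $N_{v'}(f)\le2N_v(f)$ when $v\le v'\le(2v)\wedge q$.

We also use $\varphi_R(x)=(R^2+\|x\|^2)^{1/2}$. This function is convex and $1$-Lipschitz, and its gradient is $1/R$-Lipschitz.

### A. Supporting Lemmas

The first lemma bounds the effect of a tilt by the entropy it spends in a time window.

**Lemma 1.** *Let $r\le t$ and $H_t-H_r\le v\le q$. If $X\ge0$ is independent of $\mathcal F_r$ and $\|X\|_{L_u}\le f(u)$ for $4\le u\le q$, then*
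$$
\mathbb E\big[|Z_t-Z_r|X\big]\le CN_v(f).
$$

*Proof.* Let $\ell=Z_t/Z_r$, with $\ell=1$ where $Z_r=0$. Then
$$
\mathbb E[Z_r(\ell\ln\ell-\ell+1)]=H_t-H_r\le v. \tag{10}
$$
Since $(\sqrt\ell-1)^2\le\ell\ln\ell-\ell+1$, we have $\mathbb E(\sqrt{Z_t}-\sqrt{Z_r})^2\le v\wedge2$. By the Cauchy–Schwarz inequality, every event $E$ satisfies
$$
\mathbb E[|Z_t-Z_r|X1_E]\le2\sqrt{v\wedge2}\,\big(\mathbb E[(Z_t\vee Z_r)X^21_E]\big)^{1/2}. \tag{11}
$$
Put $v_0=v\vee4$, $\beta=\sup_{v_0\le u\le q}f(u)/u$ and $U=q\wedge(v_0\vee\ln\ell)$. We may assume $\beta>0$. We split the expectation over three events.

*The event $X>e^3\beta U$.* Let $W=q\wedge(X/(e^3\beta))$. On this event $W\ge U\ge v_0$. Also $Z_t\vee Z_r\le e^U(1+Z_r)$, as one sees by treating $U<q$ and $U=q$ separately. Markov's inequality gives $\mathbb P(W\ge u)\le e^{-3u}$ for $v_0\le u\le q$. Hence $\mathbb E[e^{2W}1_{\{W\ge v_0\}}]\le3e^{-v_0}\le1$. By independence, the expectation on the right of (11) is at most
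$$
2\,\mathbb E[e^WX^21_{\{W\ge v_0\}}]\le2f(4)^2 .
$$

*The event $X\le e^3\beta U$, $\ell>e^{v_0}$.* Here $U\le\ln\ell$ and $\ln\ell\ge4$, so
$$
|Z_t-Z_r|X\le e^3\beta Z_r\ell\ln\ell\le\tfrac43e^3\beta Z_r(\ell\ln\ell-\ell+1).
$$
By (10), the contribution is at most $C\beta v$.

*The event $X\le e^3\beta U$, $\ell\le e^{v_0}$.* If $v\ge4$, then $X\le e^3\beta v$ and the contribution is at most $2e^3\beta v$. If $v<4$, then $Z_t\le e^4Z_r$, and (11) gives at most $C\sqrt{v\wedge1}f(4)$. ∎

Call the elements of $\mathcal V=\{q,q/2,q/4,\dots\}$ *levels*.

**Lemma 2.** *Let $\pi_t\ge0$ have sum at most $q$, and let $\phi$ be positive and nondecreasing on $\mathcal V$. Suppose each $t$ in a finite set has a level $v_t$ and an integer interval $I_t$ with right endpoint $t$ such that*
$$
\phi(v_t)|I_t|\le v_t\le\sum_{r\in I_t}\pi_r .
$$
*Then $\sum_t\phi(v_t)\le3q$.*

*Proof.* Go through the intervals in order of decreasing $v_t$, keeping each one that is disjoint from those already kept. Assign every $t$ to a kept interval $I_p$ that meets $I_t$ and has $v_p\ge v_t$.

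The assigned points inside $I_p$ contribute at most $|I_p|\phi(v_p)\le v_p$. The others satisfy $0<t-p<|I_t|$. At most $v/\phi(v)$ of them have a given level $v$, so together they contribute at most $\sum_{v\in\mathcal V,\,v\le v_p}v=2v_p$. The kept intervals are disjoint, so their levels sum to at most $q$. ∎

### B. Proof of Theorem 1

Normalize $\|w\|_2=1$. Write $V=V_q$ and $R=\sqrt{qV}$, and fix a tilt.

*Step 1: Linearization.* Let $x_t=\sum_{0\le r\le t}w_ry_r$ and
$$
a_t=\int_0^1\nabla\varphi_R\big((1-\lambda)x_{t-1}+\lambda x_t\big)\,d\lambda .
$$
Then $a_t$ is $\mathcal F_t$-measurable, $\|a_t\|\le1$, and $\varphi_R(x_t)-\varphi_R(x_{t-1})=\langle a_t,w_ty_t\rangle$. Therefore
$$
\mathbb E\Big[Z\Big\|\sum_tw_ty_t\Big\|\Big]\le R+\sum_t\mathbb E[Z_t\langle a_t,w_ty_t\rangle]. \tag{12}
$$
Give time $t$ the cost $\pi_t=\frac12(H_t-H_{t-1}+q|w_t|^2)$, with $\pi_t=0$ for $t<0$. The total cost is at most $q$. Write $\pi(r,t]=\sum_{r<i\le t}\pi_i$.

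Suppose $\pi(r,t]\le v\le q$. Let $d$ be zero-mean and $\mathcal F_r^+$-measurable, with $\|d\|_{L_u}\le f(u)$. We claim that
$$
\mathbb E[Z_t\langle a_t,w_td\rangle]\le C|w_t|N_v(f). \tag{13}
$$
For $r=t$ the left side vanishes by independence. For $r<t$, let $b_r=\nabla\varphi_R(x_r)$. Since $\mathbb E[Z_r\langle b_r,w_td\rangle]=0$, the left side equals
$$
\mathbb E[(Z_t-Z_r)\langle a_t,w_td\rangle]+\mathbb E[Z_r\langle a_t-b_r,w_td\rangle].
$$
Lemma 1 bounds the first term, because $H_t-H_r\le(2v)\wedge q$. For the second, (2) and (5) give
$$
\|a_t-b_r\|_{L_q}^2\le\frac{8q\,m(q)g(q)}{R^2}\sum_{r<i\le t}|w_i|^2\le8q\sum_{r<i\le t}|w_i|^2\le16v .
$$
As $Z_r$ is a tilt, Jensen's inequality gives $\mathbb E[Z_r\|a_t-b_r\|^2]\le16e^2v$. This expectation is also at most $4$. Moreover $\mathbb E[Z_r\|d\|^2]\le f(4)^2$ by independence. The Cauchy–Schwarz inequality now proves (13).

*Step 2: Memory lengths chosen by cost.* For a time $t$ and a level $v$, let
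$$
\tau_t(v)=\sup\{\tau\ge0:\pi(t-\tau,t]\le v\},\qquad y_t^v=\mathbb E[y_t|\mathcal F^+_{t-\tau_t(v)}].
$$
When $\tau_t(v)=\infty$ we condition on $\mathcal F^+_{-1}$, so that $y_t^v=y_t$. This is the case for $v=q$. Thus, for each level $v_*$,
$$
y_t=y_t^{v_*}+\sum_{v\in\mathcal V,\ v_*\le v<q}(y_t^{2v}-y_t^v).
$$
Put $f_{t,v}(u)=\bar\gamma_u(\tau_t(v))$. The difference indexed by $v$ has mean zero and $L_u$ norm at most $2f_{t,v}(u)$. It is measurable with respect to $\mathcal F^+_{t-\tau_t(2v)}$. By (13), $\mathbb E[Z_t\langle a_t,w_ty_t\rangle]\le C|w_t|\xi_t$, where
$$
\xi_t=\inf_{v_*\in\mathcal V}\Big\{N_{v_*}(m)+\sum_{v\in\mathcal V,\ v_*\le v<q}N_v(f_{t,v})\Big\}.
$$
By (9), (12) and the Cauchy–Schwarz inequality, it remains to prove
$$
\sum_t\xi_t^2\le CqV, \tag{14}
$$
where $t$ runs over the support of $w$.

*Step 3: Two estimates.* Let $T(v)=T_q(v)$ for $4\le v\le q$, and $T(v)=2T_q(4)/\sqrt v$ for $0<v<4$. Then $T$ is nonincreasing. Also $vT(v)$ is nondecreasing, since for $v\ge4$ it equals $\int_1^\infty g(vx\wedge q)x^{-2}dx$. Hence $A(v)=V/T(v)$ is nondecreasing, satisfies $A(v)\le2A(v/2)$, and tends to $0$ as $v\to0$.

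For $v\vee4\le u\le q$ we have $m(u)/u\le V/(uT(u))\le A(v)/v$. Also $\sqrt{v\wedge1}\,m(4)\le2A(v)$. Therefore
$$
N_v(m)\le3A(v). \tag{15}
$$

Next, let $\mathcal J$ be a set of levels, all at least $v_1>0$, on which $v/(\tau_t(v)+1)\le\theta$. We claim that
$$
\sum_{v\in\mathcal J}N_v(f_{t,v})\le12\,\theta\,T(v_1). \tag{16}
$$
If $x<v/\theta$, then $\lfloor x\rfloor\le\tau_t(v)$. Monotonicity of $\bar\gamma_u$ gives
$$
\sum_{v\in\mathcal J}vf_{t,v}(u)\le2\theta\sum_{v\in\mathcal J}\int_{v/(2\theta)}^{v/\theta}\bar\gamma_u(\lfloor x\rfloor)\,dx\le4\theta g(u).
$$
So the first terms of the $N_v(f_{t,v})$ sum to at most $4\theta g(4)\sqrt{v_1\wedge1}/v_1\le8\theta T(v_1)$. By (4), the second terms sum to at most $4\theta T(v_1\vee4)\le4\theta T(v_1)$. This proves (16).

*Step 4: Summation over time.* For integers $j\ge0$, put $\phi_j(v)=2^{-3j/2}A(v)^2/V$. Call a level $v$ *$j$-dense at $t$* if
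$$
v/(\tau_t(v)+1)\ge\phi_j(v).
$$
Let $\eta_j(t)=2^{-j}A(v)$ for the largest such level, and $\eta_j(t)=0$ if there is none.

At a $j$-dense level, $\tau_t(v)$ is finite and the interval $\{t-\tau_t(v),\dots,t\}$ has cost greater than $v$. Lemma 2 applied to $\phi_j$ gives
$$
\sum_t\eta_j(t)^2\le3\cdot2^{-j/2}qV. \tag{17}
$$

Fix $t$ and any $\lambda>\sup_j\eta_j(t)$. Let $v_*$ be the smallest level with $A(v_*)\ge\lambda$, or $v_*=q$ if there is none. Then $A(v_*)\le2\lambda$, so $N_{v_*}(m)\le6\lambda$ by (15).

Group the levels $v_*\le v<q$ into the sets $\mathcal J_j$ on which $2^j\lambda\le A(v)<2^{j+1}\lambda$. No level in $\mathcal J_j$ is $j$-dense, because $\eta_j(t)<\lambda$. If $\mathcal J_j$ is nonempty, (16) therefore applies with
$$
\theta=4\cdot2^{j/2}\lambda^2/V,\qquad v_1=\min\mathcal J_j,\qquad T(v_1)\le V/(2^j\lambda).
$$
Thus $\mathcal J_j$ contributes at most $48\cdot2^{-j/2}\lambda$, and $\xi_t\le C\lambda$. Letting $\lambda$ decrease to $\sup_j\eta_j(t)$ gives $\xi_t^2\le C\sum_j\eta_j(t)^2$. Now (17) proves (14). ∎

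### C. A Bernstein-type Inequality

For equal weights, Lemma 1 also separates a Gaussian term from a large-deviation term.

**Lemma 3.** *Let $z$ be zero-mean and $L$-mixing, and let $q\ge4$. With probability at least $1-e^{-q}$,*
$$
\Big\|\sum_{t=0}^{k-1}z_t\Big\|\le C\sqrt{qk}\,\Gamma_4(z)+Cq\,B_q(z),\qquad B_q(z)=\sum_{\tau\ge0}\ \sup_{4\le u\le q}\frac{\gamma_u(\tau,z)}u .
$$

*Proof.* For $L\in\{1,2,4,\dots\}$, let
$$
d_{t,L}=\mathbb E[z_t|\mathcal F^+_{t-L}]-\mathbb E[z_t|\mathcal F^+_{t-\lfloor L/2\rfloor}].
$$
This variable has mean zero and is independent of $\mathcal F_{t-L}$. Its $L_u$ norm is at most $f_L(u)=2\bar\gamma_u(\lfloor L/2\rfloor)$. The sum over $L$ has finitely many nonzero terms and equals $z_t$. Hence $z_t=\sum_L\mathbb E[d_{t,L}|\mathcal F_t]$.

Fix a tilt, a value of $L$, and a residue class modulo $L$ containing $n$ of the times $0,\dots,k-1$. Let $x_t$ be the partial sums of $\mathbb E[d_{t,L}|\mathcal F_t]$ along this class. Put $X_t=\varphi_R(x_{t-L}+d_{t,L})-\varphi_R(x_{t-L})$, so that $|X_t|\le\|d_{t,L}\|$. Conditional Jensen's inequality gives
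$$
\mathbb E[Z(\varphi_R(x_t)-\varphi_R(x_{t-L}))]\le\mathbb E[Z_{t-L}X_t]+\mathbb E[(Z_t-Z_{t-L})X_t].
$$
By Taylor's formula and independence, the first term is at most $f_L(4)^2/(2R)$. By Lemma 1, the second is at most $CN_{v_t}(f_L)$ with $v_t=H_t-H_{t-L}$. The $v_t$ sum to at most $q$ along the class. Summing and optimizing over $R$, the tilted mean of the norm of the class sum is at most
$$
C\sqrt{nq}\,f_L(4)+Cq\sup_{4\le u\le q}f_L(u)/u .
$$
The values of $\sqrt n$ for the $L$ classes sum to at most $\sqrt{kL}\le L\sqrt k$. Finally, sum over $L$, using $\sum_LL\,F(\lfloor L/2\rfloor)\le4\sum_\tau F(\tau)$ for nonincreasing $F\ge0$, and apply (9). ∎

## V. Construction of Extremal Processes

Fix a $D$-regular profile and $4\le p\le q$. The constants $c,C$ in this section depend only on $D$. The process will be an alternating signal whose amplitude rises each time the length of the current run doubles.

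### A. The Process

Set
$$
\theta=\frac{m(p)}{T_q(p)},\qquad\kappa=1\vee\theta,\qquad L=\lceil1/\theta\rceil .
$$
Since $m\le g$, we have $\kappa\le p$. Also $1/\theta\le L/\kappa\le2/\theta$.

Let $(\zeta_t)_{t\in\mathbb Z}$ be i.i.d. *marks*, equal to each of $\pm1$ with probability $e^{-\kappa}/(4L)$ and to $0$ otherwise. Let $\mathcal F_t$ be generated by the marks up to time $t$, and $\mathcal F_t^+$ by the later marks. With $\operatorname{sign}0=0$, define
$$
\chi_t=\operatorname{sign}\sum_{l=0}^{2L-1}(-1)^l\zeta_{t-l},\qquad\chi_t^{(n)}=\chi_t\prod_{i=1}^{n-1}|\chi_{t-2iL}| .
$$
The variable $\chi^{(n)}_t$ is an odd function of the latest $2nL$ marks. Its $n$ factors are independent, so it is nonzero with probability at most $e^{-n\kappa}$. Hence
$$
\Gamma_u(\chi^{(n)})\le4nL\,e^{-n\kappa/u}. \tag{18}
$$

Let $p_j=2^jp$ for $0\le j\le J$, where $J$ is the largest index with $p_J\le q$. Put $n_j=\lceil p_j/\kappa\rceil\le2p_j/\kappa$. Put $\Delta_0=g(p)$ and $\Delta_j=g(p_j)-g(p_{j-1})$ for $j\ge1$. Define
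$$
y_t=\theta\sum_{j=0}^J\frac{\Delta_j}{p_j}\chi_t^{(n_j)},\qquad M=2n_JL. \tag{19}
$$

**Lemma 4.** *The process (19) is strictly stationary and has mean zero. It satisfies*
$$
|y_t|\le m(p),\qquad\mathbb P(y_t\ne0)\le e^{-p},\qquad\Gamma_u(y)\le16\sum_{j=0}^J\Delta_je^{-p_j/u}.
$$
*Moreover $M\ge q/\theta$, and with probability at least $e^{-24q}$,*
$$
(-1)^ty_t\ge m(p)/D\quad\text{for all }0\le t<M. \tag{20}
$$

*Proof.* The process is a fixed odd function of the latest $M$ marks, so it is stationary with mean zero. Write
$$
S=\sum_j\frac{\Delta_j}{p_j}=\int_p^\infty\Big(\sum_{j:\,p_j\le u}\Delta_j\Big)\frac{du}{u^2}.
$$
The inner sum lies between $g(u\wedge q)/D$ and $g(u\wedge q)$. Hence $m(p)/D\le\theta S\le m(p)$, which bounds $|y_t|$.

If $y_t\ne0$, then $\chi_t^{(n_0)}\ne0$, an event of probability at most $e^{-p}$. The bound on $\Gamma_u$ follows from (18) and $n_jL\le4p_j/\theta$. Also $M\ge2p_JL/\kappa\ge q/\theta$.

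Divide $\{-M,\dots,M-1\}$ into $4n_J$ intervals of length $L$. Consider the event that each interval contains exactly one nonzero mark, and that this mark satisfies $\zeta_t=(-1)^t$. For one interval the probability is
$$
\frac{e^{-\kappa}}4\Big(1-\frac{e^{-\kappa}}{2L}\Big)^{L-1}\ge\frac{e^{-\kappa}}5\ge e^{-3\kappa}.
$$
So the event has probability at least $e^{-12n_J\kappa}\ge e^{-24q}$.

On this event, every window of $2L$ consecutive times in the range contains a nonzero mark, and all such marks have the same phase. Therefore $\chi_t^{(n_j)}=(-1)^t$ for all $j$ and all $0\le t<M$. This gives $(-1)^ty_t=\theta S$, and (20) follows. ∎

### B. Proof of Theorem 2

First let $q\ge4$, and choose $p$ with $m(p)T_q(p)\ge V_q/2$. Regularity gives $m(xu)\le Dx^{\log_2D}m(u)$ for $x\ge1$, and likewise for $g$. Hence Lemma 4 yields
$$
M_u(y)\le m(p)e^{-p/u}\le Cm(u).
$$
In the bound for $\Gamma_u(y)$, the $\Delta_j$ with $p_j\le u$ sum to at most $g(u)$. The other terms sum to at most $\sum_{p_j>u}g(p_j)e^{-p_j/u}\le Cg(u)$. Thus $y/C$ has profile $(m,g)$. On the event (20), the alternating sum is positive and
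$$
\Big(\frac1{\sqrt M}\sum_{t=0}^{M-1}(-1)^ty_t\Big)^2\ge\frac q\theta\cdot\frac{m(p)^2}{D^2}\ge\frac{qV_q}{2D^2}.
$$

For $q\ge100$, apply this construction with $q/25$ in place of $q$. The probability is then at least $e^{-24q/25}\ge4e^{-q}$. Finally, $V_q$ is nondecreasing in $q$ and regularity gives $V_{2q}\le D^2V_q$. Hence $V_{q/25}\ge D^{-10}V_q$. ∎

## VI. Proofs of the Results on Spectrum Estimators

Constants in this section depend only on $a,b,\rho$. We use a bounded number of events of probability at least $1-e^{-q}$. The union bound is absorbed by adding a constant to $q$.

### A. $L$-mixing Properties of the Transformed Data

Apply Theorem 1 to $y-\mu$, which has profile $(2u^a,u^b)$. For $X=\|\sum_tw_t(y_t-\mu)\|$ it gives $\mathbb P(X>F(u))\le e^{-u}$, where $F(u)=C\|w\|_2\sqrt{\psi(u)}$. Since
$$
X\le F(u)+\sum_{i\ge0}F(2^{i+1}u)1_{\{X>F(2^iu)\}}
$$
and $F(2u)\le CF(u)$, it follows that
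$$
\Big\|\sum_tw_t(y_t-\mu)\Big\|_{L_u}\le C\|w\|_2\sqrt{\psi(u)},\qquad u\ge4. \tag{21}
$$

As in [1], give $\tilde y_i$ the $\sigma$-algebras $\mathcal F_{iK+M-1}$ and $\mathcal F^+_{iK+M-1}$.

**Lemma 5.** *Under the assumptions of Theorem 3, for $u\ge4$,*
$$
M_u(\tilde y)\le C\min\{\sqrt{\psi(u)},\sqrt M\,u^a\},\qquad\sum_{\tau>\rho}\gamma_u(\tau,\tilde y)\le\frac{2\rho\,u^b}{\sqrt M}.
$$

*Proof.* The first bound follows from (21) and from $\sum_l|w_l(s)|\le\sqrt M$. At a segment lag $\tau>\rho$, every sample lag $\tau K+l-M+1$ is at least $(\tau-\rho)K$. Therefore $\gamma_u(\tau,\tilde y)\le\sqrt M\,\bar\gamma_u((\tau-\rho)K,y)$. By monotonicity, the sum over $\tau>\rho$ is at most $2\sqrt M\,u^b/K$. ∎

### B. Proof of Theorem 3

*Known mean, main case.* Let $z_i=\tilde y_i\tilde y_i^\star-\bar\Phi(s)$. The inequality $\|xx^\star-x'x'^\star\|\le(\|x\|+\|x'\|)\|x-x'\|$, together with (3), gives
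$$
\gamma_u(\tau,z)\le4M_{2u}(\tilde y)\gamma_{2u}(\tau,\tilde y). \tag{22}
$$
By Lemma 5, $\gamma_u(\tau,z)\le C\psi(u)$ for $\tau\le\rho$, and $\sum_{\tau>\rho}\gamma_u(\tau,z)\le Cu^{a+b}$. Thus $\Gamma_4(z)\le C$. Since $\psi(u)/u$ is nondecreasing, (4) gives
$$
B_q(z)\le C\frac{\psi(q)}q+C\int_4^\infty\frac{(u\wedge q)^{a+b}}{u^2}\,du .
$$
The integral is at most $C\psi(q)/q$, unless $a+b=1$ and $a>0$. Outside that case, Lemma 3 proves (7).

*Known mean, with $a+b=1$ and $a>0$.* Now $b<1$ and $\psi(u)=u$. We truncate the large segments and bound their total separately.

By Lemma 5, the process $x_i=\|\tilde y_i\|-\mathbb E\|\tilde y_i\|$ has the profile
$$
m(u)=C\min\{\sqrt u,\sqrt M\,u^a\},\qquad g(u)=C\big(\sqrt u+u^b/\sqrt M\big).
$$
For this profile, $V_q\le C\sup_p(p^{1/2}p^{-1/2}+p^ap^{b-1})\le C$ for every $q$. By Theorem 1, its weighted sums are sub-Gaussian. Hence $\mathbb E\exp(\sum_i\lambda_ix_i)\le\exp(C\|\lambda\|_2^2)$ for all real $\lambda$.

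Average this inequality over independent centered Gaussian $\lambda_i$, $i\in I$, of small fixed variance. Using also $\|\tilde y_i\|^2\le2x_i^2+C$, we find $c_0>0$ such that
$$
\mathbb E\exp\Big(c_0\sum_{i\in I}\|\tilde y_i\|^2\Big)\le2^{|I|}\quad\text{for every }I\subseteq\{0,\dots,k-1\}.
$$
Put $\Lambda^2=c_0^{-1}\ln(2+2k/q)$ and $Y=\sum_{i<k}(\|\tilde y_i\|^2-\Lambda^2)_+$. Summing over the possible sets of positive terms,
$$
\mathbb Ee^{c_0Y}\le\sum_I\big(2e^{-c_0\Lambda^2}\big)^{|I|}\le\exp\big(2ke^{-c_0\Lambda^2}\big)\le e^q .
$$
So $\mathbb EY\le q/c_0$, and $Y\le2q/c_0$ with probability at least $1-e^{-q}$.

Let $\Pi$ be the projection onto the ball of radius $\Lambda$. Let $z_i'$ be $\Pi(\tilde y_i)\Pi(\tilde y_i)^\star$ minus its mean. Then $\|\sum_{i<k}(z_i-z_i')\|\le Y+\mathbb EY$.

Since $\Pi$ is $1$-Lipschitz and fixes $0$, (22) also holds for $z'$, so $\Gamma_4(z')\le C$. The map $x\mapsto\Pi(x)\Pi(x)^\star$ is $2\Lambda$-Lipschitz, so $\Gamma_u(z')\le C\Lambda(\sqrt u+u^b)$. By (4) and $b<1$, we get $B_q(z')\le C\Lambda$. Lemma 3 now bounds $\|\sum_{i<k}z_i'\|$ by $C(\sqrt{qk}+q\Lambda)\le C(\sqrt{qk}+q)$. This proves (7) for a known mean.

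*Batch algorithm.* Let $x=k^{-1}\sum_{i<k}\tilde y_i$ and $e=h(s)(\hat\mu_k-\mu)$. By (1), the batch and known-mean estimates differ by $ee^\star-xe^\star-ex^\star$.

Each sample lies in at most $\rho$ segments, and $|h(s)|\le\sqrt M$. Hence $x$ and $e$ are both weighted sums of the $y_t-\mu$ with squared weight norm at most $\rho/k$. By Theorem 1, each has norm at most $C\sqrt{\psi(q)/k}$ with probability at least $1-e^{-q}$. The difference is then at most $C\psi(q)/k$.

*Online algorithm.* The difference from the known-mean estimate has norm at most
$$
\frac1k\sum_{i<k}\big(2\|\tilde y_i\|\|e_i\|+\|e_i\|^2\big).
$$
The term $i=0$ is at most $\|\tilde y_0\|^2+2M\|\mu\|^2$. By (21), $\|\tilde y_0\|^2$ has $L_q$ norm at most $C\psi(q)$, and the term $i\ge1$ has $L_q$ norm at most $C\psi(q)/\sqrt i$. Summing and applying Markov's inequality gives (8), since $\psi(q)\ge q$. ∎

### C. Proof of Theorem 4

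For even $M$, Bartlett's weights have $h(1/2)=0$, so the three estimators coincide. Write $E_k=k(\hat\Phi_k(\frac12)-\bar\Phi(\frac12))$. We use two processes.

The first is the process of Theorem 2, with its segment length $M$. The variables $|\tilde y_i|^2$ are $1$-dependent, and by (2) their second moments are at most $C$. By Chebyshev's inequality,
$$
\sum_{2\le i<k}\big(|\tilde y_i|^2-\bar\Phi(\tfrac12)\big)\ge-C\sqrt k
$$
with probability at least $1/2$. This event is independent of $\tilde y_0$. Since $|\tilde y_1|^2\ge0$ and $\bar\Phi(\frac12)\le C$, Theorem 2 and (6) give
$$
\mathbb P\big(E_k\ge c_1\psi(q)-C_1\sqrt k\big)\ge2e^{-q}. \tag{23}
$$

The second process consists of independent uniform signs, with $M=2$. It has $M_u=\Gamma_u=1$, and $E_k$ is a sum of $k$ independent uniform signs. Divide these into $r=k\wedge\lfloor q/4\rfloor$ groups, each of size at least $k/(2r)$. By the Paley–Zygmund inequality and symmetry, a group of size $n$ has sum at least $\sqrt n/2$ with probability at least $3/32>e^{-3}$. Therefore
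$$
\mathbb P\big(E_k\ge c\,(k\wedge\sqrt{qk})\big)>e^{-q}. \tag{24}
$$

Let $C_2=1\vee(2C_1/c_1)$. If $\psi(q)\ge C_2\sqrt{qk}$, then (23) proves the theorem. Otherwise $q\le\psi(q)<C_2\sqrt{qk}$, which also gives $\sqrt{qk}\le C_2k$. In this case (24) proves the theorem. ∎

## VII. An Example

The processes in Theorems 2 and 4 depend on the confidence level. The logarithmic loss also occurs for one fixed process.

**Proposition 1.** *There is a zero-mean, strictly stationary $L$-mixing process with $|y_t|\le1$ and $\Gamma_u(y)\le Cu$ for all $u\ge4$ that has the following property. For some $q_l\to\infty$ and segment lengths $M^{(l)}$,*
$$
\mathbb P\Big(\frac1{\sqrt{M^{(l)}}}\sum_{t=0}^{M^{(l)}-1}(-1)^ty_t\ge\tfrac14\sqrt{q_l\ln q_l}\Big)\ge\tfrac12e^{-24q_l}.
$$

*Proof.* Use the $2$-regular profile $m=1$, $g(u)=u$. For $l\ge1$, let $y^{(l)}$ and $M^{(l)}$ be given by (19) with $p=2^{2^l}$ and $q=q_l=p^2$. Use independent marks for different $l$, and let all the marks together generate the $\sigma$-algebras. Here $1/\theta=1+\ln p$, so $M^{(l)}\ge\frac12q_l\ln q_l$.

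By Lemma 4, $\sum_l\mathbb P(y_t^{(l)}\ne0)<1/50$, and $\sum_ly_t^{(l)}$ converges almost surely and in every $L_u$. Let $y_t$ be this sum clipped to $[-1,1]$. It has mean zero by symmetry.

Each power of two occurs as a $p_j$ for at most two values of $l$, and $\Delta_j\le p_j$. Clipping is $1$-Lipschitz, so
$$
\Gamma_u(y)\le64\sum_{i\ge0}2^ie^{-2^i/u}\le Cu .
$$

With probability at least $e^{-24q_l}$, we have $(-1)^ty_t^{(l)}\ge1/2$ for all $0\le t<M^{(l)}$. Independently, by Markov's inequality, with probability at least $1/2$ the other components all vanish at a fraction at least $24/25$ of these times. When both events occur, the average of $(-1)^ty_t$ is at least $11/25$. The stated bound follows. ∎

## VIII. Conclusion and Future Work

For every regular growth profile, $V_q$ is the exact order of the worst-case variance proxy for weighted sums of $L$-mixing data at confidence $1-e^{-q}$, $q\ge100$. For polynomial profiles and bounded overlap, the batch estimators have worst-case deviation of order $\sqrt{q/k}+\psi(q)/k$. Any further gain in order that is uniform in the segment length and frequency must use more about the data than these bounds on $M_u$ and $\Gamma_u$.

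Three questions remain. Unlike [1], we have not tracked numerical constants. The lower bounds choose the segment length, so the exact deviation for a prescribed $M$ is open. Finally, the factor $\psi(q)$ in (8) is optimal among bounds of that form, but we have not proved the finer bound (7) for the online algorithm, even with the initialization term added.
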